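# Finite-time Adaptive Control in Autoregressive Exogenous Systems without Strong Convexity or Persistent Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive control of unknown stable autoregressive exogenous (ARX) systems with sub-Gaussian noise. Lale et al. (2021) proved $\tilde O(\sqrt T)$ regret for these systems when the costs are smooth and strongly convex, or when the cost is a fixed quadratic whose optimal controller is persistently exciting. For other convex quadratic costs their bound is $\tilde O(T^{2/3})$. We give a polynomial-time algorithm that attains $\tilde O(\sqrt T)$ regret, with high probability, for arbitrary time-varying convex costs of at most quadratic growth. It needs no curvature, smoothness, persistent excitation, controllability or observability, and it does not know the noise distribution. For such costs this rate was previously available only with a fully observed state and noise of a known distribution. We also show that the zero conditional mean of the noise is essential. If the noise may carry a bounded bias, every algorithm suffers $\Omega(T^{2/3}/\log T)$ regret, which matches the known upper bound for non-stochastic control up to logarithmic factors.

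## 1 Introduction

**ARX Systems:** An ARX system $\Theta=(A,B,C,F)$ with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^p$, output $y_t\in\mathbb R^m$ and noise $e_t$ evolves as
$$x_{t+1}=Ax_t+Bu_t+Fy_t,\qquad y_t=Cx_t+e_t. \tag{1}$$
Fully observed linear systems are the case $A=0$, $C=I$. A partially observed linear dynamical system (PO-LDS) with Gaussian noise takes this form through its steady-state Kalman predictor.

**System Identification and Adaptive Control:** An agent that does not know $\Theta$ must learn from the trajectory on which it pays its costs. Its regret is its total cost minus that of the best linear controller. Exploring for $T_w$ steps and then committing to the estimate gives regret of order $T_w+T/\sqrt{T_w}$, which is at best $T^{2/3}$. Lale et al. (2021) go below this rate in two ways. Strong convexity makes the regret quadratic in the estimation error, and persistence of excitation (PE) makes closed-loop data as informative as exploration.

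**Finite-time Adaptive Control with General Convex Costs:** Absolute deviations, hinge penalties and costs that ignore some outputs are not strongly convex, and good controllers need not excite the system. For changing convex costs, Cassel et al. (2022) obtain $\tilde O(\sqrt T)$ regret when the state is observed and the noise is i.i.d. Gaussian with known covariance. Their algorithm simulates independent copies of the noise. This is impossible in the ARX model, whose noise is an unknown martingale difference sequence. To our knowledge, the best bound for changing convex costs under partial observation, or with such noise, has remained the $\tilde O(T^{2/3})$ of Simchowitz et al. (2020).

**Table 1:** Regret for unknown systems, up to logarithmic factors.

| Work | Regret | Setting | Cost | Noise | PE |
|---|---|---|---|---|---|
| Simchowitz et al. (2020) | $T^{2/3}$ | PO-LDS | Convex, changing | Adversarial | No |
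| Simchowitz (2020) | $\sqrt T$ | PO-LDS | Str. convex, changing | Adversarial | No |
| Lale et al. (2021) | $\sqrt T$ | ARX | Str. convex, changing | Sub-Gaussian | No |
| Lale et al. (2021) | polylog$(T)$ | ARX | Str. convex, changing | Sub-Gaussian | Yes |
| Lale et al. (2021) | $T^{2/3}$ | ARX | Quadratic, fixed | Sub-Gaussian | No |
| Lale et al. (2021) | $\sqrt T$ | ARX | Quadratic, fixed | Sub-Gaussian | Yes |
| Cassel et al. (2022) | $\sqrt T$ | Full state | Convex, changing | Known Gaussian | No |
| Athrey et al. (2024) | $\sqrt T$ | PO-LDS | Quadratic, fixed | Gaussian | No |
| **Theorem 2** | $\sqrt T$ | ARX | Convex, changing | Sub-Gaussian | No |
| **Theorem 3** | $\sqrt T$ | ARX | Quadratic, fixed | Sub-Gaussian | No |
| **Theorem 4** | $\Omega(T^{2/3})$ | ARX | Convex | Biased | n/a |

**Contributions:** We determine the optimal exponent of $T$ for general convex costs, with and without the martingale property of the noise.

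1. **ARX systems with general convex costs:** We attain $\tilde O(\sqrt T)$ regret in polynomial time (Theorem 2). The new ingredient is the way of exploring. The algorithm plays the mean of an optimistic distribution over policies, after doubling the weight of one random half-space.
2. **ARX systems with convex quadratic cost:** The same algorithm has $\tilde O(\sqrt T)$ regret against the optimal average cost (Theorem 3). This improves the $\tilde O(T^{2/3})$ theorem of Lale et al. (2021) and removes the PE condition from their $\tilde O(\sqrt T)$ theorem.
3. **ARX systems with biased noise:** We prove an $\Omega(T^{2/3}/\log T)$ lower bound, even for a fixed and known cost (Theorem 4).

The rate $\sqrt T$ is optimal, since it is already necessary for the linear quadratic regulator (Simchowitz and Foster, 2020). The logarithmic factors in our upper bound have high degree, and we have not optimized them. We do not improve the polylogarithmic bound that Lale et al. (2021) state under strong convexity and PE together.

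## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $(a_1,\dots,a_k)$ for a stacked vector, and $a_+=\max\{a,0\}$. For a sequence, $\|a\|_{\ell_2}^2=\sum_{t\le T}\|a_t\|^2$. The system starts at $x_1=0$, and all signals vanish for $t\le0$.

At time $t$ the agent sees $y_t$ and chooses $u_t$. It then receives the function $\ell_t$ and pays $\ell_t(y_t,u_t)$. The noise and the losses are exogenous: $(e_t,\ell_t)$ is adapted to a filtration $(\mathcal F_t)$ that is independent of the agent's random seed. The losses may depend on past noise.

**Assumption 1 (Noise).** There are $\bar\sigma\ge1\ge\sigma>0$ such that, for all $t$, $j$ and $a\in\mathbb R$,
$$\mathbb E[\exp(ae_{t,j})\mid\mathcal F_{t-1}]\le \exp(a^2\bar\sigma^2/2),\qquad \mathbb E[e_te_t^\top\mid\mathcal F_{t-1}]\succeq\sigma^2I.$$

The first condition implies that $e_t$ has conditional mean zero. The conditional covariance may vary with time.

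**Assumption 2 (Stability).** The matrices $A$ and $A+FC$ have spectral radius less than one.

Lale et al. (2021) use both conditions, the second in their Appendices A and B.

**Assumption 3 (Losses).** Each $\ell_t$ is convex, and $|\ell_t(z)-\ell_t(z')|\le L\varrho\|z-z'\|$ whenever $\varrho\ge1$ and $\|z\|,\|z'\|\le\varrho$.

## 3 System Identification

**Definition (Markov Parameters).** For $k\ge1$, let $G_k=CA^{k-1}[B\;\,F]$ and $H_k=C(A+FC)^{k-1}[B\;\,F]$.

Unrolling (1) gives two expressions for the output:
$$y_t=e_t+\sum_{k\ge1}G_k\,(u_{t-k},y_{t-k})=e_t+\sum_{k\ge1}H_k\,(u_{t-k},e_{t-k}). \tag{2}$$
Let $\kappa\ge1$ bound $\sum_k\|G_k\|$ and $\sum_k\|H_k\|$. Let $h\ge1$ be such that $\sum_{k>h}\|G_k\|$ and $\sum_{k>h}\|H_k\|$ are at most $1/T$. By Assumption 2, $h=O(\log T)$ suffices.

The agent knows $T,\kappa,h,\bar\sigma,\sigma,L$, a policy radius $r\ge1$ and a confidence level $\delta\in(0,1)$. It need not know $n$. Set
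$$d=h(m+p),\qquad q=2hm,\qquad N=2dq,\qquad \Lambda=\lceil\log(7mhT/\delta)\rceil,\qquad \kappa_e=\bar\sigma\sqrt{2m\Lambda},$$
$$U=r\sqrt h\,\kappa_e,\qquad Z=4\kappa rh\kappa_e,\qquad \Upsilon=6\kappa dZ\sqrt\Lambda,\qquad \lambda=N^4Z^8/\sigma^2 .$$
All of these are polylogarithmic in $T$.

**Estimating the noise:** Let $\mathcal G=[G_1\cdots G_h]$ and $\phi_t=(u_{t-1},y_{t-1},\dots,u_{t-h},y_{t-h})\in\mathbb R^d$. We run the closed-loop regression of Lale et al. (2020, 2021):
$$W_t=Z^2I+\sum_{s<t}\phi_s\phi_s^\top,\qquad \hat{\mathcal G}_t=\Big(\sum_{s<t}y_s\phi_s^\top\Big)W_t^{-1}.$$
Let $\hat e_t$ be the projection of $y_t-\hat{\mathcal G}_t\phi_t$ onto the ball of radius $\kappa_e$.

**Estimating the response:** Let $\mathcal H=[H_1\cdots H_h]$ and $\psi_t=(u_{t-1},e_{t-1},\dots,u_{t-h},e_{t-h})$. A hat on a stacked vector means that $e$ is replaced by $\hat e$. Define
$$V_t=\lambda I+\sum_{s<t}\hat\psi_s\hat\psi_s^\top,\qquad \hat{\mathcal H}_t=\Big(\sum_{s<t}(y_s-\hat e_s)\hat\psi_s^\top\Big)V_t^{-1},\qquad \zeta_t=y_t-\hat e_t-\mathcal H\hat\psi_t .$$

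**Theorem 1 (Learning without Excitation).** *Suppose Assumptions 1 and 2 hold and the inputs are causal with $\|u_t\|\le U$. With probability at least $1-3mTe^{-\Lambda}$, for all $t\le T$,*
$$\|e_t\|\le\kappa_e,\qquad \|\hat e-e\|_{\ell_2}\le\Upsilon,\qquad \|\zeta\|_{\ell_2}\le\kappa\sqrt\lambda,\qquad \|(\hat{\mathcal H}_t-\mathcal H)V_t^{1/2}\|\le2\kappa\sqrt\lambda .$$

The proof is in Appendix A. Thus the noise is recovered with polylogarithmic total squared error, even if the parameters are never identified. The two-stage regression goes back to Hannan and Rissanen (1982), and Cassel et al. (2022) use it in this way for fully observed systems.

## 4 Adaptive Control of ARX Systems with General Convex Cost

### 4.1 Adaptive Control Setting

**Disturbance feedback controllers (DFC):** We use the convex parametrization of Agarwal et al. (2019) and Simchowitz et al. (2020). Let
$$\mathcal M=\{M=[M^{[0]}\cdots M^{[h-1]}]\in\mathbb R^{p\times hm}:\|M\|_F\le r\}.$$
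The class $\Pi$ consists of the policies $u_t^\pi=\sum_{j\ge0}M^{[j]}e_{t-j}$ whose first $h$ blocks form an element of $\mathcal M$ and which satisfy $\sum_{j\ge h}\|M^{[j]}\|\le1/T$.

A stabilizing linear dynamic controller has a geometrically decaying response to the noise. It therefore belongs to $\Pi$ for a constant $r$ and some $h=O(\log T)$. The comparator sets of Lale et al. (2021) are also contained in $\Pi$, once $h$ and $r$ exceed their length and Frobenius radius.

**Regret definition:** Let $y_t^\pi$ be the output that $\pi$ would produce under the same noise. Then
$$\mathrm{Regret}(T)=\sum_{t=1}^T\ell_t(y_t,u_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t(y^\pi_t,u^\pi_t).$$

**Counterfactual loss and width:** Let $b_t=(e_t,\dots,e_{t-h+1})$ and $\xi_t=(e_{t-1},\dots,e_{t-2h})\in\mathbb R^q$. Define the matrix $P(M)\in\mathbb R^{d\times q}$, which is affine in $M$, by the identity
$$P(M)\xi_t=(Mb_{t-1},e_{t-1},\dots,Mb_{t-h},e_{t-h}).$$
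The algorithm runs in epochs. An epoch starting at time $\tau$ freezes $V=V_\tau$ and $\hat{\mathcal H}=\hat{\mathcal H}_\tau$, and uses
$$\hat f_t(M)=\ell_t\big(\hat e_t+\hat{\mathcal H}P(M)\hat\xi_t,\;M\hat b_t\big),\qquad X(M)=V^{-1/2}P(M).$$
The function $\hat f_t$ is convex. Let $X_1,\dots,X_N$ be the affine functions given by the entries of $X$ and their negatives. The *width* $w(M)=\max_kX_k(M)$ measures how uncertain the effect of $M$ is. Splitting an optimism bonus into affine pieces in this way is due to Dani et al. (2008) and, in control, to Cassel et al. (2022).

### 4.2 Adaptive Control via Tilted Exponential Weights

Set
$$D=16L\kappa^2Z^3\sqrt N,\qquad \alpha=\frac{D\sqrt\lambda}{Z},\qquad \eta=\frac1{100N^2\sqrt T},\qquad \gamma=\frac{\eta}{D\Upsilon\sqrt h}.$$

**Algorithm 1.** For epochs $i=1,2,\dots$, until time $T$:

1. Let $\tau$ be the current time. Freeze $V$ and $\hat{\mathcal H}$, and draw $k_i$ uniformly from $\{1,\dots,N\}$.
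2. For $t=\tau,\tau+1,\dots$:
   - **(a)** Define the probability density on $\mathcal M$
   $$p_t(M)\propto\big(1+\mathbf 1\{X_{k_i}(M)\ge0\}\big)\sum_{k=1}^N\exp\Big(-\gamma\sum_{s=\tau}^{t-1}\big(\hat f_s(M)-\alpha X_k(M)\big)\Big). \tag{3}$$
   - **(b)** Let $\bar M_t=\mathbb E_{p_t}M$ and $\bar w_t=\mathbb E_{p_t}w(M)$. Compute $M_t\in\mathcal M$ and $\hat w_t$ with $\|M_t-\bar M_t\|_F\le\eta r$ and $|\hat w_t-\bar w_t|\le\eta$.
   - **(c)** Observe $y_t$, compute $\hat e_t$, apply $u_t=M_t\hat b_t$, and receive $\ell_t$.
   - **(d)** End the epoch if $\sum_{s=\tau}^t\hat w_s^2\ge1$ or $\sum_{s=\tau}^t\|V^{-1/2}\hat\psi_s\|^2\ge1$.

**The role of the half-space:** The mean of $p_t$ moves slowly, as a system with memory requires. However, uncertain policies can average to a well-understood one. The agent would then pay for optimism and learn nothing. Sampling a policy avoids this, but low-switching samplers need losses that do not depend on their earlier draws (Altschuler and Talwar, 2018), and $\hat f_t$ depends on those draws through $\hat e$. This is why Cassel et al. (2022) simulate the noise.

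The first factor in (3) prevents the cancellation directly. Under any distribution,
$$\mathbb E\big[X_k(1+\mathbf 1\{X_k\ge0\})\big]+\mathbb E\big[-X_k(1+\mathbf 1\{-X_k\ge0\})\big]=\mathbb E|X_k|. \tag{4}$$
So for one of two opposite half-spaces, the tilted mean has width of order at least $\mathbb E|X_k|$. This conclusion survives small multiplicative changes of the density, even if they depend on $k_i$.

**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le L\cdot\mathrm{poly}\big(m,p,h,r,\kappa,\bar\sigma,\sigma^{-1},\log(T/\delta)\big)\sqrt T .$$
*For constant $r$ and $h=O(\log T)$, this is $\tilde O(\sqrt T)$. The number of arithmetic operations and loss evaluations is polynomial in $T$ and the same parameters.*

The precise statement and proof are in Appendix D. The stopping rule limits the cost of optimism, so each epoch contributes $\tilde O(\sqrt T)$ regret. The main step, in Appendix C, bounds the number of epochs. With probability $1/N$, an epoch draws a half-space that turns its optimism into information. The total information is polylogarithmic, and hence so is the number of epochs.

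## 5 Adaptive Control of ARX Systems with Convex Quadratic Cost

Let $\ell_t(y,u)=y^\top Qy+u^\top Ru$ with $Q\succeq0$ and $R\succ0$, and suppose the conditional covariance of $e_t$ is a fixed matrix $\Sigma_E$. As derived by Lale et al. (2021), the optimal average cost $J_\star(\Theta)$ is attained by the policy $\pi^*$ given by
$$u_t=K_xx_t+K_yy_t=-(R+B^\top\mathbf PB)^{-1}B^\top\mathbf P(Ax_t+Fy_t).$$
Here $\mathbf P$ is the stabilizing Riccati solution for $(A+FC,B,C^\top QC,R)$, which exists by Assumption 2. Hence $\pi^*\in\Pi$ for a constant $r$ and some $h=O(\log T)$.

**Theorem 3.** *Under Assumptions 1 and 2, with $h$ and $r$ chosen in this way, Algorithm 1 satisfies*
$$\sum_{t=1}^T\big(y_t^\top Qy_t+u_t^\top Ru_t-J_\star(\Theta)\big)\le\tilde O(\sqrt T)$$
*with probability at least $1-2\delta$.*

The proof is in Appendix E. It does not use the PE, controllability, observability or contractibility conditions of Lale et al. (2021).

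Removing PE matters because of a classical obstruction to closed-loop identification (Ljung, 1999). Let $\sum_{j=0}^nc_jz^j$, with $c_n=1$, be the characteristic polynomial of $A$. By Cayley–Hamilton, $\sum_jc_jx_{t+j}$ is a fixed linear function of $(u_s,y_s)_{t\le s<t+n}$. Under $\pi^*$, so is $\sum_jc_j(u_{t+j}-K_yy_{t+j})$. Thus, whenever $h>n$, the regressors $\phi_t$ generated by $\pi^*$ lie in a proper subspace.

## 6 Adaptive Control of ARX Systems with Biased Noise

We now let the noise have a bounded conditional mean. Take $m=2$, $p=1$, $A=F=0$, $C=I$ and $B=(\theta,1)$, so that $y_t=Bu_{t-1}+e_t$. For signs $s_t\in\{\pm1\}$ with $t\ge0$, numbers $|\nu_t|\le1$, and a bias sequence $\beta_t$, let
$$e_t=(\nu_t+s_{t-1}\beta_{t-1},\;s_t),$$
$$\ell_t(y,u)=(3+s_{t-1}y_1)_++|s_tu-s_{t-1}(y_2-s_t)|+(|u|-1)_+^2. \tag{5}$$
These losses satisfy Assumption 3 with $L=5$. We consider two cases.

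- **(a)** $s_t\equiv1$ and $\nu_t\equiv0$. The noise is deterministic, and the loss is fixed and known.
- **(b)** All $s_t,\nu_t$ are independent uniform signs. The noise is a sequence satisfying Assumption 1 plus a predictable term.

**Theorem 4.** *In either case, for every sufficiently large $T$ and every randomized algorithm, there are $\theta\in[-1,1]$ and a deterministic sequence $|\beta_t|\le1$ with the following property. With probability at least $1/4$, the regret against the better of the two policies $u_t=\pm e_{t,2}$ is at least $T^{2/3}/(100\log_2T)$.*

The proof, in Appendix F, adapts the multi-scale random walk of Dekel et al. (2014). The bias hides $\theta$ unless the input changes, and the loss charges for each change.

Case (b) shows that Theorem 2 fails without the zero conditional mean. Case (a) shows that the $\tilde O(T^{2/3})$ bound of Simchowitz et al. (2020) is optimal up to logarithmic factors. Plevrakis and Hazan (2020) asked whether $\sqrt T$ regret is possible in non-stochastic control of unknown systems. The answer is negative for losses satisfying Assumption 3. It is also negative for Lipschitz losses with inputs confined to $[-1,1]$, where the last term of (5) vanishes.

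## 7 Related Works

**System Identification:** Lale et al. (2020, 2021) give finite-time confidence sets for the predictor form under closed-loop data, and convert them to parameter error bounds through PE. We use the confidence sets directly. The observation that disturbances can be estimated accurately without exploration appears, for observed states, in Plevrakis and Hazan (2020) and Cassel et al. (2022).

**Adaptive Control:** For changing convex costs and adversarial noise, Hazan et al. (2020) and Simchowitz et al. (2020) prove $\tilde O(T^{2/3})$ regret. Simchowitz (2020) obtains $\tilde O(\sqrt T)$ under strong convexity. Plevrakis and Hazan (2020) obtain $\tilde O(\sqrt T)$ for a fixed convex cost and i.i.d. noise, and indicate an extension to partial observation. Their method eliminates policies permanently, which relies on the cost being fixed.

The closest work is Cassel et al. (2022), whose regression and optimistic losses we adapt. The half-space tilt, the stopping rule based on width, and their analysis replace that paper's simulated noise and low-switching experts algorithm. Continuous exponential weights and their volume analysis are classical (Cover, 1991; Hazan et al., 2007).

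For quadratic costs and Gaussian noise, Athrey et al. (2024) obtain $\tilde O(\sqrt T)$ by additive exploration, and Ziemann and Sandberg (2025) prove $\sqrt T$ lower bounds. Liu (2026) characterizes the minimax expected regret on known parametric families, including unstable ones. These results are sharper in their setting, but do not cover changing convex costs or martingale noise.

# Appendix

Appendix A proves Theorem 1. Appendix B collects boundedness and approximation lemmas, and Appendix C bounds the number of epochs. Appendices D, E and F prove Theorems 2, 3 and 4. Appendix G states the known results that we use.

Let $\mathcal F_t^+$ be generated by $\mathcal F_t$ and the agent's seed. By independence, Assumption 1 also holds for this filtration. We use freely that $d\ge2$, $N\ge8$, $\Lambda\ge\max\{2,\log(1+T)\}$, $Z\ge8\kappa rh$, $Z^2\ge32\kappa^2h^2\Lambda$ and $\sqrt\lambda\ge\max\{Z^2,3\Upsilon\}$.

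## A Details of System Identification

**Proof of Theorem 1.** By a union bound over coordinates and times, $\|e_t\|\le\kappa_e$ for all $t$, except with probability $2mTe^{-\Lambda}$. On this event, the second expression in (2) gives $\|y_t\|\le3\kappa U$. Hence $\|(u_t,y_t)\|\le4\kappa U=Z/\sqrt h$ and $\|\phi_t\|\le Z$. Truncating (2),
$$y_t=e_t+\mathcal G\phi_t+\varepsilon_t=e_t+\mathcal H\psi_t+\varepsilon'_t,\qquad \|\varepsilon_t\|,\|\varepsilon_t'\|\le Z/T.$$

The first estimate satisfies
$$(\hat{\mathcal G}_t-\mathcal G)W_t^{1/2}=\Big(\sum_{s<t}e_s\phi_s^\top+\sum_{s<t}\varepsilon_s\phi_s^\top-Z^2\mathcal G\Big)W_t^{-1/2}.$$
Apply Theorem G.1 to each row of the first term and use Lemma G.2. Except with probability $me^{-\Lambda}$, its squared Frobenius norm is at most $m\bar\sigma^2(d+2)\Lambda\le d\kappa_e^2$ for all $t$. The second term has norm at most $Z$ by Lemma G.2, and the third has norm at most $\kappa Z$. The total is at most $3\kappa\sqrt d\,Z$.

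Projection onto a ball containing $e_t$ does not increase the distance to $e_t$. Therefore
$$\|\hat e_t-e_t\|\le3\kappa\sqrt d\,Z\,\|W_t^{-1/2}\phi_t\|+Z/T .$$
Lemma G.2 now gives $\|\hat e-e\|_{\ell_2}\le3\kappa dZ\sqrt{2\Lambda}+Z\le\Upsilon$.

Next, $\zeta_t=(e_t-\hat e_t)+\mathcal H(\psi_t-\hat\psi_t)+\varepsilon_t'$. The middle term is a convolution of $e-\hat e$ with matrices whose norms sum to at most $\kappa$. Thus
$$\|\zeta\|_{\ell_2}\le\Upsilon+\kappa\Upsilon+Z\le3\kappa\Upsilon\le\kappa\sqrt\lambda .$$
Finally, $(\hat{\mathcal H}_t-\mathcal H)V_t^{1/2}=(\sum_{s<t}\zeta_s\hat\psi_s^\top-\lambda\mathcal H)V_t^{-1/2}$, which has norm at most $2\kappa\sqrt\lambda$ by Lemma G.2. ∎

## B Boundedness and Approximation Lemmas

Adding a constant to $\ell_t$ changes neither the algorithm nor the regret, so we assume $\ell_t(0)=0$. Algorithm 1 always has $\|u_t\|\le U$, so Theorem 1 applies. Let $\mathcal E_1$ be its event, and let $\mathcal E_2$ be the event that the tolerances in step (b) are met at all times.

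At time $t$, the symbols $V,\hat{\mathcal H},X,w$ refer to the epoch containing $t$. Let $K$ be the number of epochs. Call $t$ *interior* if $t-2h$ lies in the same epoch as $t$. At most $2hK$ times are not interior.

We have $\|P(M)\|_F^2=h(\|M\|_F^2+m)\le Z^2/16$ and $\|P(M)-P(M')\|_F=\sqrt h\,\|M-M'\|_F$. Hence, always,
$$w(M)\le\|X(M)\|_F\le\min\Big\{\sqrt N\,w(M),\frac Z{\sqrt\lambda}\Big\},\qquad \|X(M)-X(M')\|_F\le\frac{\|M-M'\|_F}r. \tag{6}$$
In particular $|\alpha X_k|\le\alpha w\le D$.

We compare $\hat f_t$ with two losses that use the true noise:
$$f_t^\circ(M)=\ell_t\big(e_t+\hat{\mathcal H}P(M)\xi_t,\,Mb_t\big),\qquad f_t(M)=\ell_t\big(e_t+\mathcal HP(M)\xi_t,\,Mb_t\big).$$
Let $\Delta_t^2=\sum_{j=0}^{2h}\|\hat e_{t-j}-e_{t-j}\|^2$. On $\mathcal E_1$ we have $\|\Delta\|_{\ell_2}\le2\Upsilon\sqrt h$.

**Lemma B.1.** *On $\mathcal E_1$, the following hold for all $t$ and all $M\in\mathcal M$.*

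1. *$|\hat f_t(M)|\le D$, $|\ell_t(y_t,u_t)|\le D$, and $\hat f_t$ is $(D/r)$-Lipschitz on $\mathcal M$.*
2. *$\sum_t\sup_{\mathcal M}|\hat f_t-f_t^\circ|\le D\Upsilon\sqrt{hT}$.*
3. *$|f_t^\circ(M)-f_t(M)|\le\alpha w(M)$.*
4. *If $\pi\in\Pi$ has first $h$ blocks $M$, then $\sum_t|f_t(M)-\ell_t(y_t^\pi,u_t^\pi)|\le D$.*

**Proof.** Theorem 1 gives $\|\hat{\mathcal H}\|\le3\kappa$. The vectors $P(M)\xi_t$ and $P(M)\hat\xi_t$ have norm at most $2U\sqrt h\le Z$. Also $\|u_t^\pi\|\le2U$ and $\|y_t^\pi\|\le4\kappa U$. So every argument of $\ell_t$ in the lemma has norm at most $4\kappa Z$. On this ball $\ell_t$ is Lipschitz with constant $L'=4\kappa ZL$, and $|\ell_t|\le16\kappa^2Z^2L\le D$.

Changing $M$ to $M'$ moves the argument of $\hat f_t$ by at most $(3\kappa h+\sqrt h)\kappa_e\|M-M'\|_F\le(Z/r)\|M-M'\|_F$. Since $L'Z\le D$, this proves (1).

The arguments of $\hat f_t$ and $f_t^\circ$ differ by at most $(1+3\kappa Z/4+r)\Delta_t\le\kappa Z\Delta_t$. Since $\sum_t\Delta_t\le2\Upsilon\sqrt{hT}$ and $2L'\kappa Z\le D$, this proves (2).

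The arguments of $f_t^\circ$ and $f_t$ differ by
$$\|(\hat{\mathcal H}-\mathcal H)V^{1/2}X(M)\xi_t\|\le2\kappa\sqrt\lambda\cdot\sqrt N\,w(M)\cdot Z .$$
Multiplying by $L'$ proves (3).

By (2) and the two tail bounds, $(y_t^\pi,u_t^\pi)$ is within $(\kappa_e+\kappa\kappa_e+3U)/T\le2Z/T$ of the argument of $f_t(M)$. Since $2L'Z\le D$, this proves (4). ∎

**Lemma B.2 (Slow Movement).** *On $\mathcal E_1\cap\mathcal E_2$, for every interior $t$ and $s\in\{t-2h,t\}$,*
$$\|\hat\psi_t-P(M_s)\hat\xi_t\|\le hZ/\sqrt T .$$

**Proof.** Since $|\hat f_t-\alpha X_k|\le2D$, within an epoch $p_{t+1}/p_t\in[e^{-4\gamma D},e^{4\gamma D}]$. Hence $\|\bar M_{t+1}-\bar M_t\|_F\le r(e^{4\gamma D}-1)\le8\eta r$, and
$$\|M_{t+1}-M_t\|_F\le10\eta r\le r/\sqrt T .$$
The nonzero blocks of $\hat\psi_t-P(M_s)\hat\xi_t$ are $(M_{t-j}-M_s)\hat b_{t-j}$ for $1\le j\le h$. Its norm is therefore at most $\sqrt h\cdot(2hr/\sqrt T)\cdot\sqrt h\,\kappa_e\le hZ/\sqrt T$. ∎

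## C Exploration without Persistence of Excitation

Write $\mathbf X_t=X(M_t)$. This matrix is $\mathcal F^+_{t-1}$-measurable. We bound $\sum_t\|\mathbf X_t\|_F^2$ from above and from below in terms of $K$, and then compare the two bounds.

### C.1 Total Width of the Played Policies

Let $S_i$ be the sum of $\|V^{-1/2}\hat\psi_t\|^2$ over epoch $i$. Each term is at most $Z^2/\lambda\le1$, so step (d) gives $S_i\le2$. During the epoch, $\log\det V_t$ increases by at least $\log(1+S_i)\ge S_i/2$. By Lemma G.2,
$$\sum_{i=1}^KS_i\le2d\Lambda. \tag{7}$$

**Lemma C.1.** *There is an event $\mathcal E_3$ of probability at least $1-2he^{-\Lambda}$ such that, on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$,*
$$\sum_{t=1}^T\|\mathbf X_t\|_F^2\le\frac{24h\Upsilon^2}{\sigma^2}+\frac K{200N^4\Lambda}.$$

**Proof.** For $2h<t\le T$, let $Y_t=\|\mathbf X_{t-2h}\xi_t\|^2$ and $\chi_t=\sigma^2\|\mathbf X_{t-2h}\|_F^2$. Condition on $\mathcal F^+_{t-2h-1}$, which determines $\mathbf X_{t-2h}$.

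The blocks of $\xi_t$ are then uncorrelated, and each has second moment at least $\sigma^2I$. So $\mathbb EY_t\ge\chi_t$. Each coordinate of $\xi_t$ has fourth moment at most $16\bar\sigma^4$, so $\mathbb E\|\xi_t\|^4\le16q^2\bar\sigma^4\le Z^4$. By (6),
$$\mathbb EY_t^2\le\|\mathbf X_{t-2h}\|_F^2\,Z^6/\lambda\le\chi_t .$$
Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain
$$\mathbb E\big[\exp(\chi_t/2-Y_t)\mid\mathcal F^+_{t-2h-1}\big]\le1 .$$

Since $Y_t$ is $\mathcal F^+_{t-1}$-measurable, the product of these exponentials along each residue class modulo $2h$ has mean at most one. Markov's inequality and a union bound give an event $\mathcal E_3$ of the stated probability on which
$$\sum_t\chi_t\le2\sum_tY_t+4h\Lambda .$$

For interior $t$, Lemma B.2 and (6) give
$$\sqrt{Y_t}\le\|V^{-1/2}\hat\psi_t\|+\frac{hZ}{\sqrt{\lambda T}}+\frac{Z\Delta_t}{\sqrt\lambda}\le\|V^{-1/2}\hat\psi_t\|+\frac1{\sqrt T}+\Delta_t .$$
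By (7), these $Y_t$ sum to at most $(\sqrt{2d\Lambda}+1+2\Upsilon\sqrt h)^2\le9h\Upsilon^2$. Each remaining $Y_t$ is at most $Z^4/\lambda$. The last $2h$ matrices $\mathbf X_t$ contribute at most $2h$. Therefore
$$\sum_{t=1}^T\|\mathbf X_t\|_F^2\le2h+\frac{18h\Upsilon^2+4h\Lambda}{\sigma^2}+\frac{4hK}{N^4Z^4}.$$
The claim follows from $Z^4\ge800h\Lambda$. ∎

### C.2 Effect of the Random Half-Space

View the seed as independent uniform indices $k_1,\dots,k_T$, together with independent random bits for each execution of step (b). Let $\mathcal K_{i-1}$ be generated by $\mathcal F_T$, all these bits, and $k_1,\dots,k_{i-1}$. It determines whether epoch $i$ exists and, if so, its $\tau$, $V$ and $\hat{\mathcal H}$. The index $k_i$ is independent of $\mathcal K_{i-1}$.

**Lemma C.2.** *There is a $\mathcal K_{i-1}$-measurable index $k_i^\circ$ with the following property. On $\mathcal E_1\cap\mathcal E_2$, if $k_i=k_i^\circ$ and epoch $i$ ends with $\sum_t\hat w_t^2\ge1$, then*
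$$\sum_{t\in\text{epoch }i}\|\mathbf X_t\|_F^2\ge\frac1{100N^3}.$$

**Proof.** *Choice of the index.* Keep the $V$ and $\hat{\mathcal H}$ of epoch $i$ frozen for all $t\in[\tau,T]$, and define the reference densities
$$\mu_t(M)\propto\sum_{k=1}^N\exp\Big(-\gamma\sum_{s=\tau}^{t-1}\big(f_s^\circ(M)-\alpha X_k(M)\big)\Big).$$
They use the true noise and no tilt, so they are $\mathcal K_{i-1}$-measurable. Put
$$a_t=\mathbb E_{\mu_t}w,\qquad v_{t,k}=\mathbb E_{\mu_t}\big[X_k(1+\mathbf 1\{X_k\ge0\})\big].$$
Summing (4) over the entries of $X$ gives $\sum_kv_{t,k}\ge a_t$. Let $k(t)$ be the smallest index with $v_{t,k(t)}\ge a_t/N$.

Let $t^\circ$ be the first time with $\sum_{t=\tau}^{t^\circ}a_t^2\ge1/9$. By the pigeonhole principle there is a smallest index $k_i^\circ$ such that
$$\sum_{t\in\mathcal T}a_t^2\ge\frac1{9N},\qquad\text{where }\mathcal T=\{t\in[\tau,t^\circ]:k(t)=k_i^\circ\}.$$
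If $t^\circ$ or the epoch does not exist, set $k_i^\circ=1$.

*Comparison with the actual density.* For $t$ in the epoch, let $\omega_t=\exp(-\gamma\sum_{s=\tau}^{t-1}(\hat f_s-f_s^\circ))$. Then
$$p_t=\frac{\omega_t\,(1+\mathbf 1\{X_{k_i}\ge0\})}{n_t}\,\mu_t ,$$
where $n_t$ is a normalizing constant. By Lemma B.1(2), $|\log\omega_t|\le\gamma D\Upsilon\sqrt{hT}=1/(100N^2)$. Hence $|\omega_t-1|\le1/(50N)$ and $n_t\in[0.98,2.04]$. In particular $\bar w_t\le2.1\,a_t$.

Suppose the epoch ends with $\sum_t\hat w_t^2\ge1$. Summing over the epoch,
$$\Big(\sum_ta_t^2\Big)^{1/2}\ge\frac{1-\eta\sqrt T}{2.1}\ge\frac13 .$$
So $t^\circ$ exists and $\mathcal T$ is contained in the epoch.

Suppose also that $k_i=k_i^\circ$, and let $t\in\mathcal T$. Since $X_{k_i}$ is affine and $|X_{k_i}|\le w$,
$$X_{k_i}(\bar M_t)=\mathbb E_{p_t}X_{k_i}\ge\frac1{n_t}\Big(\frac{a_t}N-\frac{2a_t}{50N}\Big)\ge\frac{a_t}{3N}.$$
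By (6), $\|\mathbf X_t\|_F\ge a_t/(3N)-\eta$. The triangle inequality gives
$$\Big(\sum_{t\in\mathcal T}\|\mathbf X_t\|_F^2\Big)^{1/2}\ge\frac1{9N^{3/2}}-\frac1{100N^2}\ge\frac1{10N^{3/2}}.\qquad∎$$

### C.3 Number of Epochs

**Lemma C.3.** *There is an event $\mathcal E_4$ of probability at least $1-Te^{-\Lambda}$ such that, on $\mathcal E_1\cap\dots\cap\mathcal E_4$,*
$$K\le\bar K:=5000\,hN^4\Lambda\Upsilon^2/\sigma^2 .$$

**Proof.** The event $\{k_i=k_i^\circ\}$ belongs to $\mathcal K_i$ and has conditional probability $1/N$ given $\mathcal K_{i-1}$. So a block of $N\Lambda$ consecutive indices contains no match with probability at most $e^{-\Lambda}$. Split $1,\dots,T$ into consecutive blocks of this length, and let $\mathcal E_4$ be the event that every complete block contains a match.

On $\mathcal E_4$, at least $K/(N\Lambda)-1$ epochs have $k_i=k_i^\circ$. Discard the last epoch and those with $S_i\ge1$. By (7), there are at most $2d\Lambda$ of the latter. Every remaining epoch ends with $\sum_t\hat w_t^2\ge1$. Lemmas C.1 and C.2 give
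$$\frac1{100N^3}\Big(\frac K{N\Lambda}-2-2d\Lambda\Big)\le\frac{24h\Upsilon^2}{\sigma^2}+\frac K{200N^4\Lambda}.$$
Thus $K/(200N^4\Lambda)\le25h\Upsilon^2/\sigma^2$. ∎

## D Details of General Convex Cost Setting

### D.1 Implementation

The density (3) is a sum of $2N$ log-concave functions. Half are supported on the ball $\mathcal M$, and half on the cap $\mathcal M\cap\{X_{k_i}\ge0\}$. A cap with empty interior can be ignored. Any other cap is mapped, by an explicit affine map that rescales its axis and its base, to a body lying between two concentric balls whose radii have a bounded ratio. On $\mathcal E_1$, each exponent varies by at most $4\gamma DT\le\sqrt T$.

By Theorem G.3, we can therefore estimate the $2N$ masses and sample within total variation distance $\eta/4$ of $p_t$ in polynomial time. Take $M_t$ and $\hat w_t$ to be empirical means over polynomially many samples. Since $\|M\|_F\le r$ and $0\le w\le1$, Hoeffding's inequality lets us meet both tolerances with failure probability at most $e^{-\Lambda}$ per step.

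We stop the procedure at its polynomial time limit and return $M_t=0$, $\hat w_t=0$ if it has not finished. Then $M_t\in\mathcal M$ always, and $\mathbb P(\mathcal E_1\setminus\mathcal E_2)\le Te^{-\Lambda}$.

### D.2 Main Regret Result

**Theorem D.1 (Precise Statement of Theorem 2).** *With probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le D\Big(210\,\bar KN^3\Lambda\Upsilon\sqrt h+4\sqrt{\lambda d\Lambda\bar K}\Big)\sqrt T .$$

**Proof.** We work on $\mathcal E_1\cap\dots\cap\mathcal E_4$. It fails with probability at most $(3mT+2T+2h)e^{-\Lambda}\le\delta$. Fix any $\pi\in\Pi$, with first $h$ blocks $M$. The regret against $\pi$ is $R_1+R_2+R_3$, where
$$R_1=\sum_t\big[\ell_t(y_t,u_t)-\hat f_t(M_t)\big],$$
$$R_2=\sum_t\big[\hat f_t(M_t)-\hat f_t(M)+\alpha w(M)\big],$$
$$R_3=\sum_t\big[\hat f_t(M)-\alpha w(M)-\ell_t(y^\pi_t,u^\pi_t)\big].$$

**Prediction error:** Times that are not interior contribute at most $4DhK$ to $R_1$. At an interior time the two losses have the same input, and their outputs differ by
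$$\zeta_t+(\mathcal H-\hat{\mathcal H})\hat\psi_t+\hat{\mathcal H}\big(\hat\psi_t-P(M_t)\hat\xi_t\big).$$
By Theorem 1, (7) and Lemma B.2, the norms of these differences sum to at most
$$\kappa\sqrt{\lambda T}+2\kappa\sqrt{2\lambda d\Lambda T}+3\kappa hZ\sqrt T\le7\kappa\sqrt{\lambda d\Lambda T}.$$
Since $7\kappa L'\le D$, we get $R_1\le D\sqrt{\lambda d\Lambda T}+4DhK$.

**Optimistic policy regret:** Fix an epoch of length $T_i$ and let $g_t(M',k)=\hat f_t(M')-\alpha X_k(M')$. This function is convex in $M'$ and bounded by $2D$ in absolute value. The density $p_t$ is the marginal of the exponential weights distribution $\tilde p_t$ on $\mathcal M\times\{1,\dots,N\}$ with losses $g_t$ and prior proportional to $1+\mathbf 1\{X_{k_i}\ge0\}$. Hoeffding's lemma and telescoping give
$$\sum_t\mathbb E_{\tilde p_t}g_t\le-\frac1\gamma\log\mathbb E_{\tilde p_\tau}\exp\Big(-\gamma\sum_tg_t\Big)+2\gamma D^2T_i .$$

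Choose $k$ with $X_k(M)=w(M)$. The set $\big((1-\frac1T)M+\frac1T\mathcal M\big)\times\{k\}$ has prior mass at least $T^{-hmp}/(2N)\ge e^{-2N\Lambda}$. On this set, convexity gives $g_t\le g_t(M,k)+4D/T$. Hence
$$\sum_t\mathbb E_{\tilde p_t}g_t\le\sum_t\big(\hat f_t(M)-\alpha w(M)\big)+\frac{2N\Lambda}\gamma+4D+2\gamma D^2T_i .$$

By Lemma B.1(1) and Jensen's inequality, $\hat f_t(M_t)\le\mathbb E_{\tilde p_t}g_t+\alpha\bar w_t+D\eta$. Since $|\hat w_t|\le1$, step (d) gives $\sum_t\hat w_t^2\le2$ in each epoch. So $\sum_{t\le T}\bar w_t\le\sqrt{2KT}+\eta T$. Summing over epochs and using $\gamma D\le\eta$,
$$R_2\le K\Big(\frac{2N\Lambda}\gamma+4D\Big)+3D\eta T+\alpha\big(\sqrt{2KT}+\eta T\big).$$

**Comparator error:** Parts (2)–(4) of Lemma B.1 give $R_3\le D\Upsilon\sqrt{hT}+D$.

Add the three bounds and substitute $1/\gamma=100N^2D\Upsilon\sqrt{hT}$, $\alpha\le D\sqrt\lambda$, $\eta T\le\sqrt T$ and $K\le\bar K$. The event does not depend on $\pi$, so the bound holds for all of $\Pi$ at once. ∎

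## E Details of Convex Quadratic Cost Setting

**Proof of Theorem 3.** Let $S=\mathrm{diag}(Q,R)$. Assumption 3 holds with $L=2\|S\|$. By Theorem 2, it suffices to show that the total cost of $\pi^*$ is at most $TJ_\star+\tilde O(\sqrt T)$ with probability at least $1-\delta$.

Under $\pi^*$ we have $(y_t,u_t)=\sum_{j\ge0}\Gamma_je_{t-j}$, where $\kappa_\star=\sum_j\|\Gamma_j\|$ is finite. Its average cost is $J_\star=\sum_j\mathrm{Tr}(\Gamma_j^\top S\Gamma_j\Sigma_E)$. For $s'\le s$, define
$$\Omega_{s,s'}=\sum_{t=s}^T\Gamma_{t-s}^\top S\,\Gamma_{t-s'},\qquad g_s=\sum_{s'<s}\Omega_{s,s'}e_{s'} .$$
Then $\sum_{s'\le s}\|\Omega_{s,s'}\|\le\bar\Omega:=\|S\|\kappa_\star^2$ and $\mathrm{Tr}(\Omega_{s,s}\Sigma_E)\le J_\star$. The total cost of $\pi^*$ equals $\sum_s(e_s^\top\Omega_{s,s}e_s+2e_s^\top g_s)$.

Put
$$\varphi_s=e_s^\top\Omega_{s,s}e_s-\mathrm{Tr}(\Omega_{s,s}\Sigma_E)+2e_s^\top g_s\,\mathbf 1\{\|g_s\|\le\bar\Omega\kappa_e\}.$$
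Since $g_s$ is predictable, these are martingale differences. By Assumption 1 they are conditionally sub-exponential with parameter $O(\bar\Omega\kappa_e^2)$. Theorem G.4 gives $\sum_s\varphi_s\le O(\bar\Omega\kappa_e^2)(\sqrt{T\Lambda}+\Lambda)$, except with probability $e^{-\Lambda}$.

Except with probability $2mTe^{-\Lambda}$, all $\|e_s\|\le\kappa_e$. Every indicator then equals one, and the total cost is at most $TJ_\star+\sum_s\varphi_s$. ∎

## F Details of Biased Noise Setting

**Proof of Theorem 4.** We reveal all $s_t$ and $\nu_t$ to the algorithm in advance, so one argument covers both cases. Let
$$b=\lfloor\log_2T\rfloor+1,\qquad \varsigma=\frac1{4b},\qquad \epsilon=\frac1{12\,b\,T^{1/3}},\qquad \theta\in\{\pm\epsilon\}.$$

**The bias:** Let $\rho(t)$ be $t$ minus the largest power of two dividing $t$. Set $\beta_0=0$ and $\beta_t=\beta_{\rho(t)}+g_t$, with independent $g_t\sim\mathcal N(0,\varsigma^2)$. Each $\beta_t$ is a sum of at most $b$ increments, so
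$$\mathbb P\big(\max_t|\beta_t|>1\big)\le2Te^{-8b}\le1/8. \tag{8}$$
The intervals $(\rho(t),t]$ have at most $b$ different lengths, and those of equal length are disjoint. So each integer lies in at most $b$ of them, and equals $\rho(t)$ for at most $b$ values of $t$.

**The regret:** Let $a_t=s_tu_t$, with $a_0=0$. Let $\bar a_t$ be its projection onto $[-1,1]$, and put
$$o_t=|a_t-\bar a_t|,\qquad \mathcal C_t=\sum_{j=1}^t\big(|\bar a_j-\bar a_{j-1}|+o_j^2\big).$$
By (5), the loss at time $t$ is at least
$$3+s_{t-1}e_{t,1}+\theta a_{t-1}+|a_t-a_{t-1}|+o_t^2 .$$
When $\max_t|\beta_t|\le1$, equality holds for the comparator $a_t\equiv-\mathrm{sign}(\theta)$. Using $\theta a_t\ge\theta\bar a_t-o_t^2/2-\epsilon^2/2$, the regret is then at least
$$\sum_{t=1}^{T-1}(\epsilon+\theta\bar a_t)+\frac{\mathcal C_T}2-\frac{\epsilon^2T}2-1,$$
and every term of the sum is nonnegative.

Let $\mathcal A=\{\mathcal C_T\le\epsilon T,\ \sum_{t<T}\bar a_t\le0\}$. For large $T$, the last display is at least $\epsilon T/4$ on $\mathcal A$ when $\theta=-\epsilon$, and on $\mathcal A^c$ when $\theta=\epsilon$.

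**The information:** Modify the algorithm as follows. At the first time $t$ at which its proposed action would make $\mathcal C_t>\epsilon T$, it plays $\bar a_{t-1}$ instead and repeats this action until the end. The modified algorithm always has $\mathcal C_T\le\epsilon T$. The event $\mathcal A$ occurs exactly when the modification is never triggered and $\sum_{t<T}\bar a_t\le0$. So $\mathcal A$ is determined by the modified run.

The only informative observations are $Y_t=s_t(y_{t+1,1}-\nu_{t+1})=\theta a_t+\beta_t$, with $Y_0=0$. Given the past, $Y_t$ is Gaussian with mean $Y_{\rho(t)}+\theta(a_t-a_{\rho(t)})$ and variance $\varsigma^2$. Moreover,
$$(a_t-a_{\rho(t)})^2\le6|\bar a_t-\bar a_{\rho(t)}|+3o_t^2+3o_{\rho(t)}^2 .$$
The two counting properties of $\rho$ give $\sum_t(a_t-a_{\rho(t)})^2\le6b\,\mathcal C_T\le6b\epsilon T$. By the chain rule, the laws of the modified run under $\theta=\pm\epsilon$ satisfy
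$$\mathrm{KL}\le\frac{2\epsilon^2}{\varsigma^2}\cdot6b\epsilon T=192\,b^3\epsilon^3T=\frac19 .$$

By Pinsker's inequality, their total variation distance is at most $1/4$. Hence $\mathbb P_{-\epsilon}(\mathcal A)+\mathbb P_{\epsilon}(\mathcal A^c)\ge3/4$, and one of the two terms is at least $3/8$. For that $\theta$, (8) shows that with probability at least $1/4$ the bias is bounded by one and the regret is at least
$$\frac{\epsilon T}4=\frac{T^{2/3}}{48b}\ge\frac{T^{2/3}}{100\log_2T}.$$
Averaging over the bias gives a deterministic bounded sequence with the same guarantee. ∎

## G Technical Lemmas and Theorems

**Theorem G.1 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $z_t\in\mathbb R^d$ be predictable, let $\varepsilon_t$ be adapted, scalar and conditionally $\bar\sigma$-sub-Gaussian, and let $W_t=\mu I+\sum_{s<t}z_sz_s^\top$ with $\mu>0$. With probability at least $1-e^{-\Lambda}$, for all $t$,*
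$$\Big\|W_t^{-1/2}\sum_{s<t}\varepsilon_sz_s\Big\|^2\le\bar\sigma^2\Big(\log\frac{\det W_t}{\det W_1}+2\Lambda\Big).$$

**Lemma G.2 (Design Matrix).** *Let $W_t$ be as above, with $\|z_t\|^2\le\mu$ for all $t$. Then, for any vectors $a_s$,*
$$\sum_{t\le T}\|W_t^{-1/2}z_t\|^2\le2\log\frac{\det W_{T+1}}{\det W_1}\le2d\log(1+T),\qquad \Big\|\sum_{s<t}a_sz_s^\top W_t^{-1/2}\Big\|\le\|a\|_{\ell_2}.$$

The first chain is Lemma 11 of Abbasi-Yadkori et al. (2011). The last inequality holds because the matrix with rows $z_s^\top W_t^{-1/2}$, $s<t$, has norm at most one.

**Theorem G.3 (Lovász and Vempala, 2006).** *Let $\mathcal K\subset\mathbb R^k$ be a convex body with a membership oracle, lying between known concentric balls of radii $1$ and $\varrho$. Let $g$ be a convex function on $\mathcal K$ with an evaluation oracle and $\sup g-\inf g\le\bar g$. One can estimate $\int_{\mathcal K}e^{-g}$ within a factor $1\pm\epsilon$ with probability $1-\delta'$, and sample within total variation distance $\epsilon$ of the density proportional to $e^{-g}$. Both take $\mathrm{poly}(k,\varrho,\bar g,1/\epsilon,\log(1/\delta'))$ oracle calls and arithmetic operations.*

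**Theorem G.4 (Bernstein's Inequality for Martingales).** *Let $\varphi_t$ be martingale differences with $\mathbb E[\exp(|\varphi_t|/a)\mid\mathcal F_{t-1}]\le2$. With probability at least $1-e^{-\Lambda}$, we have $\sum_{t\le T}\varphi_t\le c\,a(\sqrt{T\Lambda}+\Lambda)$, where $c$ is a universal constant.*
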